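\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\C}{\mathcal{C}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Exa}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\title{The sum rule for enlargements characterizes subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the calculus of the $\epsilon$-subdifferential extends to enlargements of maximally monotone operators. Consider a class of operators which contains the subdifferentials and is stable under sums, affine compositions and inversion. If it contains even one further operator, then no choice of enlargements satisfies the sum rule, and no choice is continuous with respect to graphical convergence. This remains true if an arbitrary uniform loss in $\epsilon$ is allowed. We then find the best approximate sum rule: for $n$-cyclically monotone operators its error is of order $\epsilon^{1-1/n}$, and no choice of enlargements improves the exponent. Finally, if inversion is given up, there is a largest class of everywhere defined operators with exact sum and chain rules. On this class the enlargement is unique, explicit and maximally additive.
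\end{abstract}

\section{Introduction}

Let $X$ be a real reflexive Banach space with dual $X^*$. Given maximally monotone operators $A,B:X\rightrightarrows X^*$, consider the inclusion
\begin{equation}\label{incl}
0\in A(x)+B(x).
\end{equation}
Some familiar instances are the following.
\begin{itemize}
\item If $A=\partial f$ and $B=\partial g$, where $f,g$ are convex and $f$ is continuous, then \eqref{incl} describes the minimizers of $f+g$.
\item If $B$ is the normal cone operator of a closed convex set, then \eqref{incl} is a variational inequality.
\item If, in addition, $A$ is the operator associated with a convex-concave function, then \eqref{incl} is a constrained saddle point problem.
\end{itemize}

In practice \eqref{incl} is solved only approximately, and enlargements give a meaning to approximate solutions. In the first instance one uses the $\epsilon$-subdifferential of Br{\o}ndsted and Rockafellar \cite{BR}. Much of its usefulness comes from two properties. The first is Hiriart-Urruty's sum rule \cite{HU},
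\begin{equation}\label{HU}
\partial_\epsilon(f+g)(x)=\bigcup_{\substack{\epsilon_1,\epsilon_2\ge0\\ \epsilon_1+\epsilon_2=\epsilon}}\big(\partial_{\epsilon_1}f(x)+\partial_{\epsilon_2}g(x)\big),
\end{equation}
which turns approximate optimality for $f+g$ into separate conditions on $f$ and $g$. The second is continuity: by Attouch's theorem \cite{At}, the $\epsilon$-subdifferential depends continuously on the graph of $\partial f$.

There has been a long search for the right substitute when $T$ is an arbitrary maximally monotone operator. The first candidate \cite{BIS,MLT} was the enlargement $T^{\BE}$ given by
\begin{equation}\label{BE}
x^*\in T^{\BE}(\epsilon,x)\iff \la y-x,y^*-x^*\ra\ge-\epsilon\quad\text{for all }(y,y^*)\in\gph T.
\end{equation}
It is the biggest member of Svaiter's family $\mathbb{E}(T)$ \cite{SV}, whose closed members correspond to Fitzpatrick's convex representations of $T$ \cite{BS02,F}. Burachik, Mart\'inez-Legaz, Rezaie and Th\'era \cite{BMRT} looked for the members of $\mathbb{E}(T)$ that most resemble the $\epsilon$-subdifferential. They singled out the maximally additive ones, and showed that these correspond to autoconjugate representations. Such representations always exist \cite{S03}, they can be constructed in several ways \cite{BW,BMRT,PZ}, and they need not be unique \cite{BWY}.

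Additivity concerns one operator at a time, whereas the two properties above relate the enlargements of different operators. We therefore ask whether one can choose $E_T\in\mathbb{E}(T)$, for all $T$ in a class larger than that of the subdifferentials, so that one of these properties survives. The exact sum rule is known to fail for the particular choice $T^{\BE}$ \cite{BMS}, and to hold for a suitable choice on continuous linear operators \cite[Proposition 2.7]{BWY}. It is also known that, under a qualification condition, enlargements of $A$ and $B$ add up to \emph{some} enlargement of $A+B$ \cite{BC,BS06}, which depends on the decomposition. As for continuity, Mosco convergence of representations implies convergence of the operators \cite{GL,GMZ}; partial converses are in \cite{GL,RRS}. Our answer, which covers all possible choices, has three parts.

\begin{itemize}
\item Suppose that a class contains the subdifferentials and is stable under sums, affine compositions and inversion. Then either property forces the class to contain \emph{nothing but} subdifferentials (Theorem \ref{main}). This holds even if the property is required only on $\R^2$, and only after $\epsilon$ is replaced by an arbitrary finite function of $\epsilon$.
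\item For $n$-cyclically monotone operators, the sum rule holds up to errors of order $\epsilon^{1-1/n}$, with constants depending only on $n$. No choice of enlargements gives a better exponent (Theorems \ref{upper} and \ref{lower}, Corollary \ref{exponent}). The case $n=2$ is the Br{\o}ndsted--Rockafellar property, and the exponents tend to that of \eqref{HU} as $n\to\infty$.
\item Without inversion, an exact calculus does exist beyond subdifferentials. We identify the largest class of everywhere defined operators which carries exact sum and chain rules. The enlargement is then unique, and it is automatically maximally additive (Theorems \ref{exist} and \ref{unique}).
\end{itemize}

Section 2 collects the definitions and the known facts that we use. Section 3 proves the characterization of subdifferentials. Its main step amplifies an arbitrarily small failure of cyclic monotonicity by means of the Hilbert matrix. Section 4 deals with $n$-cyclically monotone operators, and Section 5 with everywhere defined operators.

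\section{Basic Definitions}

All spaces are real \textbf{reflexive} Banach spaces, and $\R^d$ has the Euclidean norm. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions on $X$, $\delta_C$ for the indicator function of a closed convex set $C$, $N_C:=\partial\delta_C$ for its normal cone operator, and $J_X:=\partial(\frac12\|\cdot\|^2)$ for the duality mapping. For $f\in\Gamma_0(X)$ and $\epsilon\ge0$ we set, as in \cite{BMRT},
\[
f^{FY}(x,x^*):=f(x)+f^*(x^*),\qquad
\breve\partial f(\epsilon,x):=\partial_\epsilon f(x)=\{x^*: f^{FY}(x,x^*)\le\la x,x^*\ra+\epsilon\}.
\]
Both objects depend only on $\partial f$. A \emph{subdifferential} is an operator $\partial f$ with $f\in\Gamma_0(X)$.

For $n\ge2$, an operator $T:X\rightrightarrows X^*$ is \emph{$n$-cyclically monotone} if
\begin{equation}\label{cyc}
\sum_{i=1}^n\la x_{i+1}-x_i,x_i^*\ra\le0
\end{equation}
whenever $(x_i,x_i^*)\in\gph T$ and $x_{n+1}=x_1$. For $n=2$ this is monotonicity. If \eqref{cyc} holds for all $n$, then $T$ is \emph{cyclically monotone}. We say that $T$ is \emph{everywhere defined} if $\dom T=X$.

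The next theorem lists classical facts; see \cite{R1} for (a), \cite{Pe,R2,Si} for (b) and (c), and \cite{HU} or \cite[Section 2.8]{Z} for (d).

\begin{Thm}\label{facts}
Let $A,B:X\rightrightarrows X^*$ be maximally monotone, let $\Lambda:Y\to X$ be continuous and linear, and let $b\in X$.
\begin{itemize}
\item[(a)] $A$ is a subdifferential if and only if it is cyclically monotone.
\item[(b)] If $A$ is everywhere defined, then it is locally bounded, and $A+B$ and $\Lambda^*A(\Lambda\,\cdot+b)$ are maximally monotone.
\item[(c)] $A+\lambda J_X$ is onto for every $\lambda>0$. If $A$ is strongly monotone or has bounded domain, then $A$ is onto.
\item[(d)] If $f,g\in\Gamma_0(X)$ and $f$ is finite everywhere, then \eqref{HU} holds, and
\[
\partial_\epsilon\big(f(\Lambda\,\cdot+b)\big)(y)=\Lambda^*\partial_\epsilon f(\Lambda y+b).
\]
\end{itemize}
\end{Thm}

\subsection{Enlargements and convex representations}

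Let $T$ be maximally monotone. The family $\mathcal H(T)$ of \emph{convex representations} of $T$ consists of all $h\in\Gamma_0(X\times X^*)$ such that $h(x,x^*)\ge\la x,x^*\ra$ everywhere, with equality on $\gph T$. Its least element is the Fitzpatrick function \cite{F}
\[
\mathcal F_T(x,x^*):=\sup\{\la y,x^*\ra+\la x-y,y^*\ra:(y,y^*)\in\gph T\}.
\]
If $h\in\mathcal H(T)$, then $h^\dagger(x,x^*):=h^*(x^*,x)$ also belongs to $\mathcal H(T)$ \cite{BS02}. We put
\[
L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\la x,x^*\ra+\epsilon\},\qquad \mathbb E(T):=\{L^h:h\in\mathcal H(T)\}.
\]
By \cite{BS02}, these are the enlargements in Svaiter's family that have closed graph. Since $T^{\BE}=L^{\mathcal F_T}$, every $E\in\mathbb E(T)$ satisfies
\begin{equation}\label{sandwich}
T(x)\subset E(\epsilon,x)\subset T^{\BE}(\epsilon,x).
\end{equation}
An enlargement $E\in\mathbb E(T)$ is \emph{additive} if $\la x-y,x^*-y^*\ra\ge-(\epsilon+\eta)$ for all $x^*\in E(\epsilon,x)$ and $y^*\in E(\eta,y)$. It is \emph{maximally additive} if, in addition, no other additive enlargement of $T$ contains it. By \cite[Proposition 3.2]{BMRT}, $L^h$ is maximally additive if and only if $h=h^\dagger$.

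A few operators have only one enlargement. The next lemma is known \cite[Section 5]{BBBRW}; see \cite{AD} for a recent study of such operators. Since it is used repeatedly, we recall the argument.

\begin{Lem}\label{rigid}
Let $f\in\Gamma_0(X)$ be an indicator function, or a function $p(\cdot+a)$ with $p$ sublinear. Then $\mathcal H(\partial f)=\{f^{FY}\}$, and hence $\mathbb E(\partial f)=\{\breve\partial f\}$.
\end{Lem}

\begin{proof}
After an inversion or a translation we may assume that $f$ is sublinear. With $D:=\partial f(0)$ we have $f^{FY}(x,x^*)=f(x)+\delta_D(x^*)$. The points $(0,c)$, $c\in D$, give $\mathcal F_{\partial f}(x,x^*)\ge f(x)$. Suppose that $\mathcal F_{\partial f}(x,x^*)<+\infty$. If $c\in\partial f(v)$, then $c\in\partial f(sv)$ for all $s>0$, and letting $s\to\infty$ gives $\la v,c-x^*\ra\ge0$. By maximality, $x^*\in D$. Thus $\mathcal F_{\partial f}\ge f^{FY}$. Any $h\in\mathcal H(\partial f)$ therefore satisfies $h\ge f^{FY}$ and $h^\dagger\ge f^{FY}$. Conjugating the second inequality gives $h\le f^{FY}$.
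\end{proof}

\subsection{Stable classes and selections}

The members of a class of operators are allowed to act on different spaces.

\begin{Def}\label{stable}
A class $\C$ of maximally monotone operators is \emph{stable} when
\begin{itemize}
\item[$(C_1)$] every subdifferential belongs to $\C$;
\item[$(C_2)$] if $A,B\in\C$ act on $X$, $\dom A=X$ and $\lambda>0$, then $\lambda A+B\in\C$;
\item[$(C_3)$] if $A\in\C$, $\dom A=X$, $\Lambda:Y\to X$ is continuous and linear and $b\in X$, then $\Lambda^*A(\Lambda\,\cdot+b)\in\C$;
\item[$(C_4)$] if $A\in\C$, then $A^{-1}\in\C$.
\end{itemize}
\end{Def}

\begin{Exa}
The subdifferentials form the smallest stable class. The class $\mathcal M_n$ of operators that are maximally monotone and $n$-cyclically monotone is stable, by Theorem \ref{facts}(b) and because each operation preserves \eqref{cyc}. For inversion, note that the sum in \eqref{cyc} equals $\sum_i\la x_i,x_{i-1}^*-x_i^*\ra$. The class $\mathcal M_2$ consists of all maximally monotone operators. Since intersections of stable classes are stable, every maximally monotone operator lies in a smallest stable class.
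\end{Exa}

For $E,E':\R_+\times X\rightrightarrows X^*$ we write
\[
(E\boxplus E')(\epsilon,x):=\bigcup_{\substack{\epsilon_1,\epsilon_2\ge0\\ \epsilon_1+\epsilon_2=\epsilon}}\big(E(\epsilon_1,x)+E'(\epsilon_2,x)\big).
\]
Limits of sets are taken in the sense of Painlev\'e--Kuratowski, and $T_k\to T$ means that $\gph T_k\to\gph T$.

\begin{Def}\label{selection}
A \emph{selection} on a class $\C$ assigns to each $T\in\C$ an enlargement $E_T=L^{h_T}\in\mathbb E(T)$. Let $\omega:\R_+\to\R_+$ be nondecreasing; it need not vanish at $0$.
\begin{itemize}
\item[(a)] The selection satisfies the \emph{sum rule up to $\omega$} on $X$ if, for all $A,B\in\C$ acting on $X$ with $\dom A=X$, all $\epsilon\ge0$ and all $x\in X$,
\begin{align}
(E_A\boxplus E_B)(\epsilon,x)&\subset E_{A+B}(\omega(\epsilon),x),\label{S1}\\
E_{A+B}(\epsilon,x)&\subset(E_A\boxplus E_B)(\omega(\epsilon),x).\label{S2}
\end{align}
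The rule is \emph{exact} if $\omega(\epsilon)=\epsilon$.
\item[(b)] The selection is \emph{continuous up to $\omega$} on $\R^d$ if, whenever $T_k,T\in\C$ act on $\R^d$, $T_k\to T$ and $\epsilon\ge0$,
\begin{align}
\limsup_k\gph E_{T_k}(\epsilon,\cdot)&\subset\gph E_T(\omega(\epsilon),\cdot),\label{G1}\\
\gph E_T(\epsilon,\cdot)&\subset\liminf_k\gph E_{T_k}(\omega(\epsilon),\cdot).\label{G2}
\end{align}
\end{itemize}
\end{Def}

We do not assume that $E_{\partial f}=\breve\partial f$, nor that the selection has any invariance property.

\section{A characterization of subdifferentials}

\subsection{Restriction to a segment}

Let $e_1,e_2$ be the canonical basis of $\R^2$, and put
\[
y_\pm:=e_1\pm e_2,\qquad \Delta:=\operatorname{conv}\{0,y_+,y_-\},\qquad I:=[0,e_1].
\]
Thus $I$ is a median of the triangle $\Delta$. Our obstructions compare the behaviour of an operator along $I$ with its values at $y_\pm$.

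\begin{Def}
An operator $T:\R^2\rightrightarrows\R^2$ is \emph{admissible} if it is maximally monotone and everywhere defined, and if it is single-valued and continuous on $\Delta$. For such $T$ we set
\[
g_T(s):=\int_0^s\la e_1,T(re_1)\ra\,dr\quad(0\le s\le1),\qquad \mu(T):=-\min_{[0,1]}g_T\ge0,
\]
\[
\kappa(T):=-\tfrac12\big(\la y_+,T(y_+)\ra+\la y_-,T(y_-)\ra\big),\qquad v_T:=\tfrac12\big(T(y_+)+T(y_-)\big).
\]
\end{Def}

If $T=\partial f$, then
\[
\kappa(T)\le f(0)-\tfrac12\big(f(y_+)+f(y_-)\big)\le f(0)-f(e_1)\le\mu(T).
\]
We shall see that each property in Definition \ref{selection} implies a bound for $\kappa$ in terms of $\mu$.

The function $g_T$ is convex and continuously differentiable. Hence
\[
p_T(x_1,x_2):=\max_{0\le r\le1}\big\{g_T'(r)\,x_1+\big(g_T(r)-rg_T'(r)\big)\,x_2\big\}
\]
is a finite sublinear function with $p_T(s,1)=g_T(s)$ for $0\le s\le1$.

\begin{Lem}\label{segment}
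Let $T$ be admissible.
\begin{itemize}
\item[(i)] $T+N_I=\partial f$ for some $f\in\Gamma_0(\R^2)$ with $0\in\breve\partial f(\mu(T),0)$. If a selection on a stable class satisfies \eqref{S1} on $\R^2$, then $0\in E_{T+N_I}(\omega(\mu(T)),0)$.
\item[(ii)] If $y^*\in(T^{\BE}\boxplus N_I^{\BE})(\eta,y)$, then
\begin{equation}\label{test}
\eta\ge\kappa(T)+\la y,v_T\ra+\la e_1-y,y^*\ra.
\end{equation}
\end{itemize}
\end{Lem}

\begin{proof}
(i) Put $\varphi:=p_T(\cdot+e_2)$ and $f:=\varphi+\delta_I$, so that $f(se_1)=g_T(s)$ for $0\le s\le 1$. At $se_1\in I$, both $\partial f$ and $T+N_I$ equal $(g_T'(s)+N_{[0,1]}(s))\times\R$, and both are empty outside $I$. Since $f(0)=0$ and $f\ge-\mu(T)$, we have $0\in\breve\partial f(\mu(T),0)$. By \eqref{HU} and Lemma \ref{rigid}, $\breve\partial f=E_{\partial\varphi}\boxplus E_{N_I}$ for every selection. Now apply \eqref{S1} to the sum $\partial\varphi+N_I=T+N_I$.

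(ii) Write $y^*=a+b$ with $a\in T^{\BE}(\eta_1,y)$, $b\in N_I^{\BE}(\eta_2,y)$ and $\eta_1+\eta_2=\eta$. Since $0\in N_I(e_1)$, \eqref{BE} gives
\[
\la y_\pm-y,T(y_\pm)-a\ra\ge-\eta_1,\qquad\la e_1-y,-b\ra\ge-\eta_2.
\]
Average the first inequality over the two signs and add the second.
\end{proof}

For continuity we use two sequences with a common limit. Put $D_k:=\operatorname{diag}(1,1/k)$, $\Sigma:=[0,1]\times\R$ and $q:=p_T+\delta_{\{0\le x_1\le x_2\}}$, and define
\begin{equation}\label{seqs}
A_k:=D_kTD_k+N_\Sigma,\qquad f_k(x):=q(D_kx+e_2).
\end{equation}
Let $f_\infty(x):=g_T(x_1)$ for $x\in\Sigma$, and $f_\infty(x):=+\infty$ otherwise.

\begin{Lem}\label{twoseq}
Let $T$ be admissible.
\begin{itemize}
\item[(i)] $A_k\to\partial f_\infty$ and $\partial f_k\to\partial f_\infty$.
\item[(ii)] $-\mu(T)e_2/k\in E(\mu(T),0)$ for every $E\in\mathbb E(\partial f_k)$.
\item[(iii)] If $(z_k,z_k^*)\to(0,0)$ and $z_k^*\in A_k^{\BE}(\eta,z_k)$ for all large $k$, then $\eta\ge\kappa(T)$.
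\end{itemize}
\end{Lem}

\begin{proof}
(i) Let $x\in\Sigma$. The operator $T$ is locally bounded, has closed graph and is single-valued on $I$. So any sequence of points of $D_kT(D_kx)$ tends to $g_T'(x_1)e_1$. As $\partial f_\infty(x)=g_T'(x_1)e_1+N_\Sigma(x)$, we get $\gph\partial f_\infty\subset\liminf_k\gph A_k$. Every point of $\limsup_k\gph A_k$ is then monotonically related to $\gph\partial f_\infty$, and belongs to it by maximality.

Next, $f_k\to f_\infty$ pointwise outside the boundary of $\Sigma$, hence on a dense set. The functions are convex and $\dom f_\infty$ has interior points, so $f_k$ epi-converges to $f_\infty$ \cite[Theorem 7.17]{RW}. Attouch's theorem \cite[Theorem 12.35]{RW} gives $\partial f_k\to\partial f_\infty$.

(ii) By homogeneity, $q(x)\ge-\mu(T)x_2$ for all $x$. Thus $f_k(x)\ge-\mu(T)-\mu(T)x_2/k$, while $f_k(0)=0$. This means that $-\mu(T)e_2/k\in\breve\partial f_k(\mu(T),0)$. Since $f_k=(q\circ D_k)(\cdot+ke_2)$ and $q\circ D_k$ is sublinear, Lemma \ref{rigid} applies.

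(iii) The two points $(D_k^{-1}y_\pm,D_kT(y_\pm))$ lie in $\gph A_k$. Using them in \eqref{BE} and averaging gives
\[
-\kappa(T)-\la z_k,D_kv_T\ra-\la e_1-z_k,z_k^*\ra\ge-\eta.
\]
Let $k\to\infty$.
\end{proof}

\subsection{Amplifying a failure of cyclic monotonicity}

In this subsection $\C$ is a stable class which contains an operator that is not a subdifferential. Let $\mathcal Q$ be the set of square matrices, of all sizes, that are locally uniform limits of continuous, single-valued, everywhere defined members of $\C$.

\begin{Lem}\label{linear}
There is $\theta_0>0$ such that $\Id+S\in\mathcal Q$ for every skew-symmetric matrix $S$, of any size, with operator norm $\|S\|\le\theta_0$.
\end{Lem}

\begin{proof}
By Theorem \ref{facts}(a), some $T\in\C$, acting on a space $X$, has points $(x_i,x_i^*)\in\gph T$, $1\le i\le n$, which violate \eqref{cyc}. For $\lambda>0$, the operator $T_\lambda:=(\lambda J_{X^*}+T^{-1})^{-1}$ belongs to $\C$, and it is everywhere defined by Theorem \ref{facts}(c). Choose $j_i\in J_{X^*}(x_i^*)$. The points $(x_i+\lambda j_i,x_i^*)$ lie in $\gph T_\lambda$ and still violate \eqref{cyc} if $\lambda$ is small.

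Let $\Lambda:\R^n\to X$ map the $i$-th basis vector to $x_i+\lambda j_i$. Then $\Lambda^*T_\lambda\Lambda$ belongs to $\C$ and is not cyclically monotone. Repeat the regularization for this operator. In Euclidean space it is the Yosida approximation, so we obtain a Lipschitz map $R:\R^n\to\R^n$ in $\C$ that is not cyclically monotone.

If the Jacobian of $R$ were symmetric almost everywhere, the mollifications of $R$ would be monotone gradients, hence cyclically monotone, and so would be their limit $R$. Therefore $R$ has a nonsymmetric derivative $Q$ at some point $z$. The maps $x\mapsto t^{-1}(R(z+tx)-R(z))$ belong to $\C$ by $(C_1)$--$(C_3)$, and they converge to $Q$ locally uniformly as $t\downarrow0$. Thus $Q\in\mathcal Q$.

By $(C_1)$--$(C_3)$, the set $\mathcal Q$ contains the symmetric positive semidefinite matrices. It is also closed under sums, positive multiples and the maps $Q\mapsto\Lambda^*Q\Lambda$, with $\Lambda$ rectangular. Put $S_2:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Choose $\Lambda$ with two columns so that the skew part of $\Lambda^*Q\Lambda$ is a positive multiple of $S_2$. Multiplying by a small constant and adding a positive semidefinite matrix, we get $\Id+\theta_0S_2\in\mathcal Q$ for some $\theta_0>0$. Convex combinations with $\Id$ give $\Id+tS_2\in\mathcal Q$ for $0\le t\le\theta_0$.

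Finally, let $S$ be skew-symmetric with $\|S\|\le\theta_0$. Its orthogonal normal form gives
\[
\Id+S=P+\sum_i\Lambda_i^*(\Id+t_iS_2)\Lambda_i,\qquad 0<t_i\le\theta_0,
\]
where $P$ is the orthogonal projection onto $\ker S$ and each $\Lambda_i$ has two rows. Hence $\Id+S\in\mathcal Q$.
\end{proof}

The number $\theta_0$ may be very small, but it does not depend on the dimension. This is enough to destroy every bound for $\kappa$ in terms of $\mu$.

\begin{Pro}\label{key}
For every $M>0$ there is an admissible $T\in\C$ with $\mu(T)\le1$ and $\kappa(T)\ge M$.
\end{Pro}

\begin{proof}
Put $\theta:=\min\{1,\theta_0/\pi\}$ and fix an integer $d\ge3$.

\emph{Step 1: an operator on $\R^d$.} Define the affine map $G:\R^d\to\R^d$ by
\begin{equation}\label{G}
G_j(u):=u_j+\theta\sum_{i<j}\frac{1-u_i}{j-i}+\theta\sum_{i>j}\frac{u_i}{i-j}\qquad(1\le j\le d).
\end{equation}
All its components are nonnegative on the cube $[0,1]^d$. Its linear part is $\Id+\theta S$, where $S_{ji}=1/(i-j)$ for $i\ne j$ and $S_{jj}=0$. The matrix $S$ is skew-symmetric, and $\|S\|\le\pi$ by Hilbert's inequality \cite[Section 8.12]{HLP}.

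By Lemma \ref{linear}, there is a continuous map in $\C$ whose components differ from those of $\Id+\theta S$ by at most $1/4$ on the cube. Add to it the map $u\mapsto G(0)+\frac14(1,\dots,1)+\frac14u$. The result is a continuous, strongly monotone $\tilde G\in\C$ such that
\begin{equation}\label{Gtilde}
0\le G_j(u)\le\tilde G_j(u)\le G_j(u)+1\qquad(u\in[0,1]^d,\ 1\le j\le d).
\end{equation}

\emph{Step 2: an operator on $\R^2$.} Let $a_j:=2^j$ and
\[
w_j(x):=e^{-a_jx_1}\cosh\big((a_j-1)x_2\big),\qquad w:=(w_1,\dots,w_d).
\]
Each $w_j$ is smooth and convex, being an average of exponentials of linear forms. Moreover, $w(x)\in[0,1]^d$ whenever $|x_2|\le x_1$. Consider the closed convex set
\[
\Omega:=\{(x,u)\in\R^2\times\R^d:u_j\ge w_j(x)\text{ for all }j\}
\]
and the operator $B(x,u):=(x,\tilde G(u))+N_\Omega(x,u)$. It belongs to $\C$ and is strongly monotone, so $B^{-1}\in\C$ is everywhere defined. With $\Pi(x,u):=x$, conditions $(C_3)$ and $(C_4)$ give
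\[
T_d:=(\Pi B^{-1}\Pi^*)^{-1}\in\C.
\]
We have $x^*\in T_d(x)$ if and only if $(x^*,0)\in B(x,u)$ for some $u$. The constraints defining $\Omega$ satisfy Slater's condition, so this inclusion reads
\[
x^*=x+\sum_j\tilde G_j(u)\nabla w_j(x),
\]
\[
u_j\ge w_j(x),\qquad\tilde G_j(u)\ge0,\qquad\tilde G_j(u)\big(u_j-w_j(x)\big)=0\qquad(1\le j\le d).
\]
The second line is the variational inequality for $\tilde G$ on $w(x)+\R_+^d$, which has exactly one solution $u$. Hence $T_d$ is single-valued and everywhere defined. Being maximally monotone, it is continuous. For $x\in\Delta$, \eqref{Gtilde} shows that the solution is $u=w(x)$. Therefore
\begin{equation}\label{Td}
T_d(x)=x+\sum_{j=1}^d\tilde G_j(w(x))\nabla w_j(x)\qquad(x\in\Delta).
\end{equation}

\emph{Step 3: the estimate of $\mu$.} We have $w_j(re_1)=e^{-a_jr}$, and
\begin{align*}
\int_0^\infty(1-e^{-a_ir})\,a_je^{-a_jr}\,dr&=\frac{a_i}{a_i+a_j}\le2^{-(j-i)}\qquad(i<j),\\
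\int_0^\infty e^{-a_ir}\,a_je^{-a_jr}\,dr&=\frac{a_j}{a_i+a_j}\le2^{-(i-j)}\qquad(i\ge j).
\end{align*}
By \eqref{G}--\eqref{Td}, for $0\le s\le1$,
\[
-g_{T_d}(s)\le\sum_{j=1}^d\int_0^\infty\big(G_j(w(re_1))+1\big)a_je^{-a_jr}\,dr\le d\,(1+2\theta+1)\le4d.
\]
Thus $\mu(T_d)\le4d$.

\emph{Step 4: the estimate of $\kappa$.} We have $w_j(ty_\pm)=\frac12(e^{-t}+e^{-(2a_j-1)t})$. Evaluating this function and its derivative at $t=1$ gives
\[
\tfrac16\le w_j(y_\pm)\le\tfrac12,\qquad\la y_\pm,\nabla w_j(y_\pm)\ra\le-\tfrac16.
\]
Also,
\[
\sum_{i\ne j}\frac1{|i-j|}=2\sum_{k=1}^d\frac{d-k}k\ge2d(\log d-1).
\]
Using \eqref{G}--\eqref{Td} again, we obtain
\[
-\la y_\pm,T_d(y_\pm)\ra\ge-2+\frac16\sum_jG_j(w(y_\pm))\ge-2+\frac{\theta}{18}\,d(\log d-1).
\]
Both $\mu$ and $\kappa$ are positively homogeneous. So $T:=T_d/(4d)$ has the required properties when $d$ is large.
\end{proof}

\begin{Rem}
Along $I$ the coordinates of $w$ drop from $1$ towards $0$ essentially one at a time, while along the two sides of $\Delta$ they move together. The logarithmic gap between the two regimes reflects a classical phenomenon: the matrices $S$ are uniformly bounded, but their triangular parts are not. See Kwapie\'n and Pe{\l}czy\'nski \cite{KP}.
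\end{Rem}

\subsection{The sum rule and continuity}

We can now prove the main result.

\begin{Thm}\label{main}
For a stable class $\C$, the following statements are equivalent.
\begin{itemize}
\item[(i)] Every member of $\C$ is a subdifferential.
\item[(ii)] Some selection on $\C$ satisfies the exact sum rule on every space.
\item[(iii)] Some selection on $\C$ satisfies the sum rule on $\R^2$ up to some $\omega$.
\item[(iv)] There is a selection on $\C$ such that $h_{T_k}$ epi-converges to $h_T$ whenever $T_k,T\in\C$ act on a finite-dimensional space and $T_k\to T$.
\item[(v)] Some selection on $\C$ is continuous on $\R^2$ up to some $\omega$.
\end{itemize}
\end{Thm}

\begin{proof}
Assume (i) and choose $h_{\partial f}:=f^{FY}$. Then (ii) is \eqref{HU}. Suppose that $\partial f_k\to\partial f$ in a finite-dimensional space. After adding constants to the $f_k$, Attouch's theorem shows that $f_k$ epi-converges to $f$, and then $f_k^*$ epi-converges to $f^*$ \cite[Theorems 12.35 and 11.34]{RW}. Hence $f_k^{FY}$ epi-converges to $f^{FY}$, which is (iv).

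Clearly (ii) implies (iii). By the definition of epi-convergence, (iv) implies (v) with $\omega(\epsilon)=\epsilon+1$.

It remains to show that (iii) and (v) both fail when (i) fails. Given a selection and a function $\omega$, Proposition \ref{key} provides an admissible $T\in\C$ with
\begin{equation}\label{choice}
\mu(T)\le1,\qquad\kappa(T)>\omega(\omega(1)).
\end{equation}

Suppose that \eqref{S1} and \eqref{S2} hold on $\R^2$. By Lemma \ref{segment}(i), \eqref{S2} and \eqref{sandwich},
\[
0\in E_{T+N_I}(\omega(1),0)\subset(T^{\BE}\boxplus N_I^{\BE})(\omega(\omega(1)),0).
\]
Then \eqref{test} gives $\omega(\omega(1))\ge\kappa(T)$, contrary to \eqref{choice}.

Suppose that \eqref{G1} and \eqref{G2} hold on $\R^2$. The operators $A_k$ and $\partial f_k$ given by \eqref{seqs}, and their common limit $\partial f_\infty$, belong to $\C$. Lemma \ref{twoseq}(ii) and \eqref{G1} give $0\in E_{\partial f_\infty}(\omega(1),0)$. By \eqref{G2} and \eqref{sandwich},
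\[
(0,0)\in\liminf_k\gph A_k^{\BE}(\omega(\omega(1)),\cdot).
\]
Now Lemma \ref{twoseq}(iii) contradicts \eqref{choice}.
\end{proof}

The failure of continuity can be seen on a single sequence.

\begin{Cor}\label{sequence}
Let $\C$ be a stable class that does not consist of subdifferentials. There is a graphically convergent sequence $\{T_k\}\subset\C$ of operators on $\R^2$ such that no sequence $h_k\in\mathcal H(T_k)$ is epi-convergent.
\end{Cor}

\begin{proof}
Take an admissible $T\in\C$ with $\kappa(T)>\mu(T)$, and put $T_{2k-1}:=A_k$ and $T_{2k}:=\partial f_k$. This sequence converges by Lemma \ref{twoseq}(i). If $h_k$ epi-converged to $h$, part (ii) of that lemma would give $h(0,0)\le\mu(T)$. Part (iii), applied to a recovery sequence at $(0,0)$, would give $h(0,0)\ge\kappa(T)$.
\end{proof}

\begin{Rem}
Garc\'ia and Lassonde \cite[Theorems 2.3 and 2.4]{GL} showed that a sequence of maximally monotone operators with convex graphs, whose limit is maximally monotone, has an epi-convergent sequence of representations. By Corollary \ref{sequence}, convexity of the graphs cannot be dropped, and it cannot be replaced by $n$-cyclic monotonicity for any $n$.
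\end{Rem}

\begin{Rem}
Theorem \ref{main} applies to the representations of \cite{BW,PZ}. It also applies to the enlargements constructed in \cite{BMRT}, however the initial representation is chosen as a function of $T$.

Leaving the family $\mathbb E(T)$ does not restore the sum rule. Suppose that the $E_T$ are arbitrary point-to-set mappings which satisfy \eqref{S1} and \eqref{S2} on $\R^2$, and that $E_{\partial f}=\breve\partial f$. Let $T\in\C$ be admissible with $\mu(T)\le1$. By Lemma \ref{segment}(i) and \eqref{S2}, there are $\eta\le\omega(1)$ and $a\in E_T(\eta,0)$ with $\la e_1,a\ra\ge-\omega(1)$. Like $T+N_I$, the operators $T+N_{[0,y_\pm]}$ are subdifferentials. So \eqref{S1} yields $\la y_\pm,T(y_\pm)-a\ra\ge-\omega(\omega(1))$. Averaging gives $\kappa(T)\le\omega(1)+\omega(\omega(1))$. By Proposition \ref{key}, $\C$ again consists of subdifferentials.
\end{Rem}

\section{The case of $n$-cyclically monotone operators}

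By Theorem \ref{main}, a sum rule on $\mathcal M_n$ cannot be obtained by changing $\epsilon$ alone. It can be obtained if the point $(x,x^*)$ is also allowed to move a little. The inclusion
\begin{equation}\label{easy}
(A^{\BE}\boxplus B^{\BE})(\epsilon,x)\subset(A+B)^{\BE}(\epsilon,x)
\end{equation}
is immediate from \eqref{BE}. The next theorem is an approximate converse.

\begin{Thm}\label{upper}
Let $n\ge2$, let $A,B\in\mathcal M_n$ act on $X$, and assume that $A+B$ is maximally monotone. Let $0<\epsilon\le1$ and $\rho:=\epsilon^{1-1/n}$. For every $x^*\in(A+B)^{\BE}(\epsilon,x)$ there is $(y,y^*)\in X\times X^*$ such that
\[
\|y-x\|\le\rho,\qquad\|y^*-x^*\|\le\rho,\qquad y^*\in(A^{\BE}\boxplus B^{\BE})\big(4(n-2)\rho,\,y\big).
\]
\end{Thm}

\begin{proof}
Put $m:=n-1$ and $r_i:=\epsilon^{1-i/n}$ for $1\le i\le m$. Then $r_1\le\dots\le r_m$ and
\begin{equation}\label{radii}
r_1=\frac{\epsilon}{r_m}=\rho,\qquad\frac{\epsilon\,r_{i+1}}{r_i}=\rho\quad(1\le i<m).
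\end{equation}
Let $\lambda_i:=\epsilon/r_i^2$. By Theorem \ref{facts}(c), there are $(x_i,x_i^*)\in\gph(A+B)$ with $x^*-x_i^*\in\lambda_iJ_X(x_i-x)$. By \eqref{BE}, $\lambda_i\|x_i-x\|^2\le\epsilon$. Hence
\begin{equation}\label{BRi}
\|x_i-x\|\le r_i,\qquad\|x_i^*-x^*\|\le\epsilon/r_i.
\end{equation}
Write $x_i^*=a_i+b_i$ with $a_i\in A(x_i)$ and $b_i\in B(x_i)$, and set
\[
\alpha:=\sum_{i=1}^{m-1}\la x_{i+1}-x_i,a_m-a_i\ra,\qquad\beta:=\sum_{i=1}^{m-1}\la x_{i+1}-x_i,b_m-b_i\ra.
\]

Let $(z,z^*)\in\gph A$, and apply \eqref{cyc} to the $n$ points $(z,z^*),(x_1,a_1),\dots,(x_m,a_m)$. Subtracting $a_m$ from every dual component does not change the sum, so
\[
\la z-x_1,z^*-a_m\ra\ge-\alpha.
\]
The choice $z=x_1$ shows that $\alpha\ge0$, and we conclude that $a_m\in A^{\BE}(\alpha,x_1)$. In the same way, $\beta\ge0$ and $b_m\in B^{\BE}(\beta,x_1)$. By \eqref{radii} and \eqref{BRi},
\[
\alpha+\beta=\sum_{i=1}^{m-1}\la x_{i+1}-x_i,x_m^*-x_i^*\ra\le\sum_{i=1}^{m-1}2r_{i+1}\cdot\frac{2\epsilon}{r_i}=4(n-2)\rho.
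\]
Take $y:=x_1$ and $y^*:=x_m^*$.
\end{proof}

\begin{Rem}
Estimate \eqref{BRi} is the Br{\o}ndsted--Rockafellar property of $T^{\BE}$ \cite{BS99}, to which the theorem reduces when $n=2$. The gain for larger $n$ comes from using it at $n-1$ different scales. No bounds on $A$ or $B$ are needed.
\end{Rem}

To prove that the exponent is optimal we need an extremal operator.

\begin{Lem}\label{extremal}
Let $n\ge2$ and $\gamma:=1/(n-1)$. The map
\[
V(\xi_1,\xi_2):=-\Big(\frac{\xi_2}{\xi_1}\Big)^{\gamma}\Big(\frac1{\xi_1},\frac1{\xi_2}\Big)
\]
is $n$-cyclically monotone on $(0,\infty)^2$.
\end{Lem}

\begin{proof}
Write $n$ given points as $\xi^i=(e^{s_i-t_i},e^{s_i+t_i})$, with indices modulo $n$. Put $d_i:=t_{i+1}-t_i$ and $\bar t:=\frac1n\sum_it_i$. Since
\[
\la\xi^{i+1}-\xi^i,V(\xi^i)\ra=-2e^{2\gamma t_i}\big(e^{s_{i+1}-s_i}\cosh d_i-1\big),
\]
we must show that
\[
\frac1n\sum_ie^{2\gamma t_i}\le\frac1n\sum_ie^{2\gamma t_i}e^{s_{i+1}-s_i}\cosh d_i.
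\]
By the arithmetic--geometric mean inequality, it suffices to prove
\begin{equation}\label{cosh}
\frac1n\sum_ie^{2\gamma(t_i-\bar t)}\le\prod_j(\cosh d_j)^{1/n}.
\end{equation}

Put $c_k:=2\gamma k-1$ for $0\le k\le n-1$, and extend this sequence periodically. Then $|c_k|\le1$ and $c_{n-1-k}=-c_k$. Summation by parts gives $\sum_{k=0}^{n-1}k\,d_{i+k}=n(t_i-\bar t)$. As $\sum_jd_j=0$, it follows that
\[
2\gamma(t_i-\bar t)=\frac1n\sum_jc_{j-i}\,d_j.
\]
H\"older's inequality with $n$ equal exponents now yields
\[
\frac1n\sum_ie^{2\gamma(t_i-\bar t)}=\frac1n\sum_i\prod_je^{c_{j-i}d_j/n}\le\prod_j\Big(\frac1n\sum_{k=0}^{n-1}e^{c_kd_j}\Big)^{1/n}.
\]
By the symmetry of the $c_k$, the inner average equals $\frac1n\sum_k\cosh(c_kd_j)$, which is at most $\cosh d_j$. This proves \eqref{cosh}.
\end{proof}

\begin{Thm}\label{lower}
Let $n\ge2$ and $0<\epsilon\le1$. There is an admissible $T\in\mathcal M_n$ such that
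\[
0\in(T+N_I)^{\BE}(\epsilon,0),\qquad\mu(T)\le\epsilon\log(2/\epsilon),
\]
and such that $y^*\in(T^{\BE}\boxplus N_I^{\BE})(\eta,y)$ implies
\[
\max\{\eta,\|y\|,\|y^*\|\}\ge\tfrac1{30}\,\epsilon^{1-1/n}.
\]
\end{Thm}

\begin{proof}
Put $\gamma:=1/(n-1)$ and $\rho:=\epsilon^{1-1/n}$, so that $\epsilon\le\rho\le1$ and $\epsilon\rho^{-\gamma}=\rho$. Let $\xi_\pm:=\la x,y_\pm\ra+\rho$. On the open convex set $U:=\{x:\xi_+>0,\ \xi_->0\}$, which contains $\Delta$, define
\[
F(x):=-\frac\epsilon4\left[\Big(\frac{\xi_+}{\xi_-}\Big)^\gamma+\Big(\frac{\xi_-}{\xi_+}\Big)^\gamma\right]\Big(\frac{y_+}{\xi_+}+\frac{y_-}{\xi_-}\Big).
\]
This is a positive combination of two maps of the form $\Lambda^*V(\Lambda\,\cdot+b)$. By Lemma \ref{extremal}, it is $n$-cyclically monotone.

We first extend $F$. Choose a compact convex neighbourhood $\Delta'\subset U$ of $\Delta$, and a closed ball $C$ containing $F(\Delta')$. Since $F$ is continuous and monotone on $\Delta'$, the operator $F+N_{\Delta'}$ is maximally monotone \cite[Example 12.48]{RW}. It belongs to $\mathcal M_n$, and it is onto because its domain is bounded. Hence
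\[
T:=\big((F+N_{\Delta'})^{-1}+N_C\big)^{-1}\in\mathcal M_n.
\]
This operator has bounded range, so it is everywhere defined. We have $F(x)\in T(x)$ on $\Delta'$. The monotonicity of $T$ and the continuity of $F$ then force $T=F$ on the interior of $\Delta'$. Thus $T$ is admissible.

On $I$ we have $T(se_1)=-\frac{\epsilon}{s+\rho}e_1$. Hence $\mu(T)=\epsilon\log(1+1/\rho)\le\epsilon\log(2/\epsilon)$. For $\nu\in N_I(se_1)$ we have $\la se_1,\nu\ra\ge0$, so $\la se_1,T(se_1)+\nu\ra\ge-\epsilon$. This says that $0\in(T+N_I)^{\BE}(\epsilon,0)$.

At $y_\pm$ we have $\xi_\pm=2+\rho$ and $\xi_\mp=\rho$. The value $\sigma$ of the square bracket at these points satisfies $\rho^{-\gamma}\le\sigma\le4\rho^{-\gamma}$, that is, $\rho\le\epsilon\sigma\le4\rho$. Since $\la y_+,y_-\ra=0$ and $\|y_\pm\|^2=2$,
\[
\kappa(T)=\frac{\epsilon\sigma}{2(2+\rho)}\ge\frac\rho6,\qquad\|v_T\|=\frac{\epsilon\sigma}4\Big(\frac1{2+\rho}+\frac1\rho\Big)\le2.
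\]
Let $r:=\max\{\eta,\|y\|,\|y^*\|\}$; we may assume that $r\le1$. By \eqref{test}, $r\ge\rho/6-2r-2r$, and so $r\ge\rho/30$.
\end{proof}

The bound on $\mu(T)$ allows us to pass from $T^{\BE}$ to arbitrary selections.

\begin{Def}
A selection on a stable class $\C$ \emph{has sum exponent} $\beta>0$ if there is $c\ge1$ with the following two properties. First, \eqref{S1} holds on $\R^2$ with $\omega(\epsilon)=c\epsilon$. Second, whenever $A,B\in\C$ act on $\R^2$, $\dom A=\R^2$, $0<\epsilon\le1$ and $x^*\in E_{A+B}(\epsilon,x)$, there is $(y,y^*)$ with
\[
\|y-x\|\le c\epsilon^\beta,\qquad\|y^*-x^*\|\le c\epsilon^\beta,\qquad y^*\in(E_A\boxplus E_B)(c\epsilon^\beta,y).
\]
\end{Def}

\begin{Cor}\label{exponent}
The following statements hold.
\begin{itemize}
\item[(i)] The largest sum exponent of any selection on $\mathcal M_n$ is $1-1/n$. It is attained by $T\mapsto T^{\BE}$.
\item[(ii)] A stable class has a selection with sum exponent $1$ if and only if it consists of subdifferentials.
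\end{itemize}
\end{Cor}

\begin{proof}
(i) Attainment follows from \eqref{easy} and Theorem \ref{upper}. Suppose that a selection has sum exponent $\beta$. Take $T$ from Theorem \ref{lower}, with $\epsilon$ small. By Lemma \ref{segment}(i), $0\in E_{T+N_I}(c\epsilon\log(2/\epsilon),0)$. Theorem \ref{lower} and \eqref{sandwich} then give
\[
c\big(c\epsilon\log(2/\epsilon)\big)^\beta\ge\tfrac1{30}\,\epsilon^{1-1/n}.
\]
Letting $\epsilon\downarrow0$, we get $\beta\le1-1/n$.

(ii) The ``if'' part follows from \eqref{HU}. Conversely, suppose that a selection on $\C$ has sum exponent $1$, and let $T\in\C$ be admissible with $\mu(T)\le1$. By Lemma \ref{segment}(i), $0\in E_{\epsilon T+N_I}(c\epsilon,0)$. For small $\epsilon$ we can therefore apply \eqref{test} to $\epsilon T$, with $\eta,\|y\|,\|y^*\|\le c^2\epsilon$. This gives
\[
c^2\epsilon\ge\epsilon\kappa(T)-c^2\epsilon^2\|v_T\|-(1+c^2\epsilon)c^2\epsilon.
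\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain $\kappa(T)\le2c^2$. By Proposition \ref{key}, $\C$ consists of subdifferentials.
\end{proof}

\section{The case $\dom T=X$}

We now give up inversion and consider everywhere defined maximally monotone operators. For such $T$ and $x,y\in X$, put
\[
W_T(y,x):=\int_0^1\la y-x,z^*(s)\ra\,ds,\qquad\text{where }z^*(s)\in T(x+s(y-x)).
\]
This is the classical formula for recovering a potential from its gradient. By monotonicity, the integrand is nondecreasing, and the choice of $z^*(s)$ affects it at countably many points at most. So $W_T$ is well defined, and
\begin{equation}\label{W}
W_T(y,x)=-W_T(x,y),\qquad\la y-x,x^*\ra\le W_T(y,x)\le\la y-x,y^*\ra
\end{equation}
for all $x^*\in T(x)$ and $y^*\in T(y)$.

\begin{Def}
Let $\mathcal K$ be the class of everywhere defined maximally monotone operators $T$ such that $W_T(\cdot,x)$ is convex for every $x$. For $T\in\mathcal K$ we define
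\[
T^W(\epsilon,x):=\{x^*\in X^*:W_T(y,x)\ge\la y-x,x^*\ra-\epsilon\ \text{ for all }y\in X\}.
\]
A selection satisfies the \emph{exact chain rule} if, in the situation of $(C_3)$,
\[
E_{\Lambda^*A(\Lambda\,\cdot+b)}(\epsilon,y)=\Lambda^*E_A(\epsilon,\Lambda y+b)\qquad(\epsilon\ge0,\ y\in Y).
\]
\end{Def}

\begin{Thm}\label{exist}
The class $\mathcal K$ satisfies $(C_2)$ and $(C_3)$. It contains the subdifferentials of continuous convex functions and the continuous linear monotone operators. For $T\in\mathcal K$, the mapping $T^W$ is a maximally additive member of $\mathbb E(T)$, and $(\partial f)^W=\breve\partial f$. The selection $T\mapsto T^W$ satisfies the exact sum and chain rules.
\end{Thm}

\begin{proof}
We have $W_{\partial f}(y,x)=f(y)-f(x)$, and $W_A(y,x)=\frac12\la y-x,A(x+y)\ra$ for linear $A$. Moreover,
\begin{equation}\label{Wrules}
W_{\lambda A+B}=\lambda W_A+W_B,\qquad W_{\Lambda^*A(\Lambda\,\cdot+b)}(y,x)=W_A(\Lambda y+b,\Lambda x+b).
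\end{equation}
Together with Theorem \ref{facts}(b), this proves the assertions on $\mathcal K$ and the equality $(\partial f)^W=\breve\partial f$.

Let $T\in\mathcal K$. By \eqref{W} and local boundedness, the convex function $W_T(\cdot,x)$ is continuous. Its $\epsilon$-subdifferential at $x$ is $T^W(\epsilon,x)$. The sum and chain rules thus follow from \eqref{Wrules} and Theorem \ref{facts}(d).

Finally, define
\[
h(x,x^*):=\big(W_T(\cdot,x)\big)^*(x^*)=\sup_y\{\la y,x^*\ra+W_T(x,y)\}.
\]
The second expression shows that $h$ is convex and lower semicontinuous. Taking $y=x$ gives $h(x,x^*)\ge\la x,x^*\ra$, and \eqref{W} gives equality on $\gph T$. So $h\in\mathcal H(T)$ and $T^W=L^h$. By biconjugation in the second variable,
\begin{align*}
h^\dagger(y,y^*)&=\sup_x\Big\{\la x,y^*\ra+\sup_{x^*}\big(\la y,x^*\ra-h(x,x^*)\big)\Big\}\\
&=\sup_x\{\la x,y^*\ra+W_T(y,x)\}=h(y,y^*).
\end{align*}
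Hence $T^W$ is maximally additive.
\end{proof}

There is no other exact calculus for everywhere defined operators.

\begin{Thm}\label{unique}
Let $\mathcal D$ be a class of everywhere defined maximally monotone operators which satisfies $(C_2)$ and $(C_3)$ and contains the subdifferentials of all continuous convex functions. If a selection on $\mathcal D$ satisfies the exact sum and chain rules, then $\mathcal D\subset\mathcal K$ and $E_T=T^W$ for every $T\in\mathcal D$.
\end{Thm}

\begin{proof}
For $T\in\mathcal D$ put
\begin{align*}
H_T(y,x)&:=\sup_{x^*}\{\la y,x^*\ra-h_T(x,x^*)\}\\
&\phantom{:}=\sup\{\la y-x,x^*\ra-\epsilon:\epsilon\ge0,\ x^*\in E_T(\epsilon,x)\}.
\end{align*}
This function is convex in $y$. By \eqref{sandwich},
\begin{equation}\label{H}
\la y-x,x^*\ra\le H_T(y,x)\le\la y-x,y^*\ra\qquad(x^*\in T(x),\ y^*\in T(y)).
\end{equation}
The sum and chain rules give
\[
H_{A+B}=H_A+H_B,\qquad H_{\Lambda^*A(\Lambda\,\cdot+b)}(y,x)=H_A(\Lambda y+b,\Lambda x+b).
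\]
We claim that $H_T=W_T$.

Fix $x,y\in X$ and let $\Lambda s:=s(y-x)$ for $s\in\R$. The operator $\Lambda^*T(\Lambda\,\cdot+x)$ is maximally monotone and everywhere defined on $\R$. So it equals $\partial g$ for a finite convex function $g$, and
\[
H_T(y,x)=H_{\partial g}(1,0),\qquad W_T(y,x)=g(1)-g(0).
\]
Define a finite sublinear function on $\R^2$ by
\[
p(s,t):=\max\{ms-g^*(m)\,t:g'_+(0)\le m\le g'_-(1)\},
\]
and let $g_1:=p(\cdot,1)$ and $g_2:=g-g_1$. Then $g_1\le g$, with equality on $[0,1]$, and $g_1$ is affine on $(-\infty,0]$ and on $[1,\infty)$. Thus $g_2$ is nonnegative, vanishes on $[0,1]$ and is convex on these two half-lines, so it is convex on $\R$.

Since $0\in\partial g_2(0)\cap\partial g_2(1)$, \eqref{H} gives $H_{\partial g_2}(1,0)=0$. By the chain rule and Lemma \ref{rigid},
\[
H_{\partial g_1}(1,0)=H_{\partial p}\big((1,1),(0,1)\big)=p(1,1)-p(0,1)=g(1)-g(0).
\]
The sum rule now proves the claim.

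It follows that $W_T(\cdot,x)$ is convex, that is, $T\in\mathcal K$. By biconjugation, $h_T(x,\cdot)=(W_T(\cdot,x))^*$, which means that $E_T=T^W$.
\end{proof}

\begin{Rem}
Krauss \cite{Kr} represented every maximally monotone operator by a skew-symmetric saddle function. For $T\in\mathcal K$, $W_T$ is such a function, and it depends additively on $T$. If $T=\partial f+S$, with $f$ continuous and $S$ continuous, linear and skew, then $T^W$ corresponds to Ghoussoub's representation $f(x)+f^*(x^*-Sx)$; see \cite[Example 2.5]{BWY}. Thus Theorem \ref{exist} contains the sum rule for linear operators in \cite[Proposition 2.7]{BWY}. Theorem \ref{unique} also supports the emphasis placed on maximal additivity in \cite{BMRT}: this property is not assumed in the theorem, but follows from the calculus.
\end{Rem}

The class $\mathcal K$ is not limited to operators of the form $\partial f+S$.

\begin{Exa}
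Let $d\ge2$, and let $Z:\R^d\to\R^d$ be a compactly supported $C^2$ vector field that is not a gradient. For a unit vector $u$, the second derivative of $y\mapsto\int_0^1\la y-x,Z(x+s(y-x))\ra\,ds$ in the direction $u$ is
\[
\int_0^1\Big(2s\la u,DZ\,u\ra+s^2\la y-x,D^2Z[u,u]\ra\Big)\,ds,
\]
where the derivatives of $Z$ are evaluated at $x+s(y-x)$. For all $x$ and $y$, its absolute value is at most
\[
c:=\|DZ\|_\infty+\operatorname{diam}(\operatorname{supp}Z)\,\|D^2Z\|_\infty.
\]
Since $W_{\Id}(y,x)=\frac12\|y\|^2-\frac12\|x\|^2$, the monotone operator $T:=\Id+\tau Z$ belongs to $\mathcal K$ for $0<\tau\le1/c$. The skew part of its Jacobian is not constant, so $T$ is not the sum of a subdifferential and a skew linear operator.
\end{Exa}

\begin{thebibliography}{99}

\bibitem{AD} S. Armeniakos, A. Daniilidis, Characterizing maximal monotone operators with unique representation, arXiv:2510.09368.

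\bibitem{At} H. Attouch, \emph{Variational Convergence for Functions and Operators}, Pitman, 1984.

\bibitem{BBBRW} S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich, X. Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, \emph{Nonlinear Anal.} 66 (2007), 1198--1223.

\bibitem{BMS} H.H. Bauschke, D.A. McLaren, H.S. Sendov, Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick, \emph{J. Convex Anal.} 13 (2006), 499--523.

\bibitem{BW} H.H. Bauschke, X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, \emph{Trans. Amer. Math. Soc.} 361 (2009), 5947--5965.

\bibitem{BWY} H.H. Bauschke, X. Wang, L. Yao, Autoconjugate representers for linear monotone operators, \emph{Math. Program.} 123 (2010), 5--24. Numbering as in arXiv:0802.1375.

\bibitem{BC} R.I. Bo\c{t}, E.R. Csetnek, An application of the bivariate inf-convolution formula to enlargements of monotone operators, \emph{Set-Valued Anal.} 16 (2008), 983--997.

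\bibitem{BR} A. Br{\o}ndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{BIS} R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, \emph{Set-Valued Anal.} 5 (1997), 159--180.

\bibitem{BMRT} R.S. Burachik, J.E. Mart\'inez-Legaz, M. Rezaie, M. Th\'era, An additive subfamily of enlargements of a maximally monotone operator, arXiv:1507.08251 (2015).

\bibitem{BS99} R.S. Burachik, B.F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators in Banach spaces, \emph{Set-Valued Anal.} 7 (1999), 117--132.

\bibitem{BS02} R.S. Burachik, B.F. Svaiter, Maximal monotone operators, convex functions and a special family of enlargements, \emph{Set-Valued Anal.} 10 (2002), 297--316.

\bibitem{BS06} R.S. Burachik, B.F. Svaiter, Operating enlargements of monotone operators: new connections with convex functions, \emph{Pac. J. Optim.} 2 (2006), 425--445.

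\bibitem{F} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{GL} Y. Garc\'ia, M. Lassonde, Limits of maximal monotone operators driven by their representative functions, arXiv:1712.08931.

\bibitem{GMZ} N. Ghoussoub, A. Moameni, R. Z\'arate S\'aiz, Homogenization of maximal monotone vector fields via selfdual variational calculus, arXiv:1001.3434.

\bibitem{HLP} G.H. Hardy, J.E. Littlewood, G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{HU} J.-B. Hiriart-Urruty, $\varepsilon$-subdifferential calculus, in \emph{Convex Analysis and Optimization}, Res. Notes in Math. 57, Pitman, 1982, 43--92.

\bibitem{Kr} E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, \emph{Nonlinear Anal.} 9 (1985), 1381--1399.

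\bibitem{KP} S. Kwapie\'n, A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.

\bibitem{MLT} J.E. Mart\'inez-Legaz, M. Th\'era, $\varepsilon$-subdifferentials in terms of subdifferentials, \emph{Set-Valued Anal.} 4 (1996), 327--332.

\bibitem{Pe} J.-P. Penot, The relevance of convex analysis for the study of monotonicity, \emph{Nonlinear Anal.} 58 (2004), 855--871.

\bibitem{PZ} J.-P. Penot, C. Z\u{a}linescu, Some problems about the representation of monotone operators by convex functions, \emph{ANZIAM J.} 47 (2005), 1--20.

\bibitem{RRS} T. Roche, R. Rossi, U. Stefanelli, Stability results for doubly nonlinear differential inclusions by variational convergence, arXiv:1302.3948.

\bibitem{R1} R.T. Rockafellar, On the maximal monotonicity of subdifferential mappings, \emph{Pacific J. Math.} 33 (1970), 209--216.

\bibitem{R2} R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

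\bibitem{RW} R.T. Rockafellar, R.J-B Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Si} S. Simons, \emph{From Hahn--Banach to Monotonicity}, 2nd ed., Springer, 2008.

\bibitem{SV} B.F. Svaiter, A family of enlargements of maximal monotone operators, \emph{Set-Valued Anal.} 8 (2000), 311--328.

\bibitem{S03} B.F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, \emph{Proc. Amer. Math. Soc.} 131 (2003), 3851--3859.

\bibitem{Z} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.

\end{thebibliography}

\end{document}
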